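\documentclass[10pt]{amsart}
\usepackage{fullpage}
\usepackage{amsmath,amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\renewcommand{\div}{\nabla\cdot}
\newcommand{\hdiv}{\mathbf{H}(\operatorname{div})}
\newcommand{\hdivz}{\mathbf{H}_0(\operatorname{div})}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\VV}{\mathbf{V}}
\newcommand{\ZZ}{\mathbf{Z}}
\newcommand{\LL}{\mathbf{L}}

\begin{document}

\title{Uniform stability of the mixed Darcy problem as a distance formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
B{\ae}rland, Kuchta, Mardal and Thompson proved that the mixed Darcy problem is stable, uniformly in a constant conductivity $K\in(0,1)$, when the flux is measured in $K^{-1/2}\LL^2\cap\hdivz$ and the mean-free pressure in $L^2+K^{1/2}H^1$. We give a simpler proof, in their setting of a bounded connected Lipschitz domain with zero normal flux. The flux norm is the length in the graph of the divergence, and the pressure norm is the distance to the orthogonal complement of that graph. The boundedness of the divergence form and its inf-sup condition are therefore one instance of the projection theorem. No auxiliary boundary value problem, test function or estimate is needed for them. The same argument applies to any conforming finite element pair with $\div\VV_h=Q_h$. It also identifies the associated block preconditioner, which, with exactly inverted blocks, gives a condition number of at most $(3+\sqrt5)/2$.
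\end{abstract}

\maketitle

\section{Introduction}
The subject of this note is the Darcy system
\begin{equation}\label{eq:darcy}
K^{-1}\uu-\nabla p=\ff,\qquad \div\uu=g\qquad\text{in }\Omega,
\end{equation}
for a flux $\uu$ with zero normal trace and a pressure $p$ with zero mean. The constant $K$ is the hydraulic conductivity. B{\ae}rland, Kuchta, Mardal and Thompson \cite{BKMT} showed that the Brezzi conditions for \eqref{eq:darcy} hold uniformly in $K\in(0,1)$ in the spaces
\begin{equation}\label{eq:spaces}
\VV=K^{-1/2}\LL^2\cap\hdivz,\qquad Q=L^2/\reals+K^{1/2}(H^1/\reals).
\end{equation}
They proved the same for Raviart--Thomas (RT) and Brezzi--Douglas--Marini (BDM) elements. By operator preconditioning \cite{MW} they concluded that
\begin{equation}\label{eq:B}
\mathcal B=\begin{bmatrix}(K^{-1}I-\nabla\div)^{-1}&0\\0&I^{-1}+(-K\Delta)^{-1}\end{bmatrix}
\end{equation}
and its discrete counterpart are robust preconditioners. The stability result has since been applied to Biot's equations \cite{BKMR} and extended to Darcy--Forchheimer flow \cite{DHPR}.

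We have two aims. The main one is a simpler proof of the stability theorem, continuous and discrete. The other is to read off the preconditioner from the same argument.

Two kinds of proof precede ours. In \cite{BKMT} a right inverse of the divergence is built from a primal and a mixed Poisson problem, and its bounds are combined through the duality of sum and intersection spaces. The discrete case there needs a separate argument, based on a discrete Helmholtz decomposition and the classical mesh-uniform inf-sup condition. The simplest earlier proof that we know is due to Carrasco, Syed Mudzhar, Rojas and Ruiz-Baier \cite[Lemma 2.3(i),(ii)]{CSRR}. For mixed boundary conditions and a tensor conductivity, and with an additional weight, they obtain the identity
\begin{equation}\label{eq:identity}
\sup_{\vv\in\VV\setminus\{0\}}\frac{(\div\vv,q)}{\norm{\vv}_\VV}=\norm{q}_Q
\end{equation}
as two inequalities. One follows from a splitting of $q$ and the Cauchy--Schwarz inequality. For the other they solve a reaction--diffusion problem and recognize its solution as the minimizer in the definition of $\norm{q}_Q$. They then check the divergence and the normal trace of its flux, and evaluate the quotient in \eqref{eq:identity} at this flux by means of an energy identity.

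The identity \eqref{eq:identity} is thus not new, but all of these steps can be dropped. In $\LL^2\times L^2/\reals$, the orthogonal complement of the graph of the divergence is the graph of the gradient; this is what the weak gradient means. After scaling by $K$, the left side of \eqref{eq:identity} is the length of the projection of the pair $[\mathbf 0,q]$ onto the first graph. The right side is the distance from that pair to the second graph. Hence the two sides agree. The discrete gradient is defined by the same orthogonality, so the discrete proof is the same.

The tools are classical. The relation between the graphs of an operator and of its adjoint is von Neumann's \cite{vN}. Orthogonality of this kind underlies the hypercircle method of Prager and Synge \cite{PS}, and a related duality between $\hdiv$ and $H^1$ is used for trace norms in \cite{CDG}. For matrices, the inverse Schur complement of an augmented system is known to be a sum like the lower block of \eqref{eq:B}, see \cite{GG}, and the golden ratio bounds that we recover go back to \cite{MGW,GGV}. What we add is the observation that the two norms in \eqref{eq:spaces} already have the form required by von Neumann's decomposition.

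Section \ref{sec:prelim} fixes the notation and recalls the two facts on which the proof rests. Sections \ref{sec:cont} and \ref{sec:disc} treat the continuous and the discrete problem, and Section \ref{sec:concl} concludes. Except in Remarks \ref{rem:norms} and \ref{rem:tensor}, $K$ is any positive constant.

\section{Preliminaries}\label{sec:prelim}
Throughout, $\Omega\subset\reals^n$, $n=2,3$, is a bounded connected Lipschitz domain. We write $(\cdot,\cdot)$ and $\norm{\cdot}$ for the $L^2$ inner product and norm, use boldface for vector fields, and put elements of product spaces in square brackets. The functions of mean zero in $L^2$ and $H^1$ form the spaces $L^2/\reals$ and $H^1/\reals$. The fields in $\hdiv$ with zero normal trace form $\hdivz$; their divergence has mean zero.

As sets, the spaces in \eqref{eq:spaces} are $\VV=\hdivz$ and $Q=L^2/\reals$. Their norms are
\begin{equation}\label{eq:norms}
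\norm{\vv}_\VV^2=K^{-1}\norm{\vv}^2+\norm{\div\vv}^2,\qquad
\norm{q}_Q^2=\inf_{\phi\in H^1/\reals}\left(K\norm{\nabla\phi}^2+\norm{q-\phi}^2\right).
\end{equation}
For fixed $K$ these are equivalent to the norms of $\hdiv$ and $L^2$, the second by Poincar\'e's inequality. In particular both spaces are complete, and the elements of $Q'$ are the functionals $(g,\cdot)$ with $g\in L^2/\reals$.

The first fact that we need is the meaning of the weak gradient. For $\yy\in\LL^2$ and $\phi\in L^2$,
\begin{equation}\label{eq:weakgrad}
(\yy,\vv)+(\phi,\div\vv)=0\quad\forall\,\vv\in\hdivz
\qquad\Longleftrightarrow\qquad
\phi\in H^1\ \text{ and }\ \yy=\nabla\phi .
\end{equation}
From left to right, take $\vv$ smooth and compactly supported. From right to left, this is Green's formula, which defines the normal trace.

The second fact is the projection theorem. If $G\neq\{0\}$ is a closed subspace of a real Hilbert space $H$, with orthogonal projection $P$, then for all $x\in H$
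\begin{equation}\label{eq:dist}
\sup_{w\in G\setminus\{0\}}\frac{(x,w)_H}{\norm{w}_H}=\norm{Px}_H=\dist(x,G^\perp).
\end{equation}
Indeed, $(x,w)_H=(Px,w)_H$ for $w\in G$, and $x-Px$ is the point of $G^\perp$ nearest to $x$.

\begin{remark}\label{rem:norms}
The norms \eqref{eq:norms} are those used in the proofs of \cite{BKMT}. A literal reading of the intersection in \eqref{eq:spaces} adds $\norm{\vv}^2$ to $\norm{\vv}_\VV^2$. For $K\in(0,1)$ this changes the norm by a factor of at most $\sqrt2$. Using the full $H^1$ norm of $\phi$ changes $\norm{\cdot}_Q$ by a factor that depends only on the Poincar\'e constant of $\Omega$. Neither choice affects the uniformity of the results below for $K\in(0,1)$.
\end{remark}

\section{Continuous stability and preconditioning}\label{sec:cont}
Put $a(\uu,\vv)=(K^{-1}\uu,\vv)$ and $b(\vv,q)=(\div\vv,q)$. In weak form, \eqref{eq:darcy} is an equation for the operator $\mathcal A:\VV\times Q\to\VV'\times Q'$ given by
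\begin{equation}\label{eq:A}
\langle\mathcal A[\uu,p],[\vv,q]\rangle=a(\uu,\vv)+b(\vv,p)+b(\uu,q).
\end{equation}
Let $\ZZ$ be the set of $\zz\in\VV$ with $b(\zz,q)=0$ for all $q\in Q$. The Brezzi conditions require that $a$ and $b$ be bounded, that $a$ be coercive on $\ZZ$, and that $b$ satisfy an inf-sup condition.

\begin{proposition}[Continuous stability for every $K$]\label{prop:cont}
For every constant $K>0$, the four Brezzi conditions hold in the norms \eqref{eq:norms} with constant one. That is, for $\uu,\vv\in\VV$, $\zz\in\ZZ$ and $q\in Q$,
\[
|a(\uu,\vv)|\le\norm{\uu}_\VV\norm{\vv}_\VV,\qquad
a(\zz,\zz)=\norm{\zz}_\VV^2,\qquad
\sup_{\vv\in\VV\setminus\{0\}}\frac{b(\vv,q)}{\norm{\vv}_\VV}=\norm{q}_Q .
\]
\end{proposition}

\begin{proof}
The claims about $a$ are immediate, because the choice $q=\div\zz$ shows that $\div\zz=0$. For the claim about $b$, consider the following subspace of $H=\LL^2\times L^2/\reals$, whose orthogonal complement is given by \eqref{eq:weakgrad}:
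\[
G=\left\{[K^{-1/2}\vv,\div\vv]:\vv\in\VV\right\},\qquad
G^\perp=\left\{[K^{1/2}\nabla\phi,\phi]:\phi\in H^1/\reals\right\}.
\]
The pair $[K^{-1/2}\vv,\div\vv]$ has length $\norm{\vv}_\VV$, so $G$ is closed, and its inner product with $[\mathbf 0,q]$ is $b(\vv,q)$. By \eqref{eq:dist},
\[
\sup_{\vv\in\VV\setminus\{0\}}\frac{b(\vv,q)}{\norm{\vv}_\VV}
=\dist\left([\mathbf 0,q],G^\perp\right)
=\inf_{\phi\in H^1/\reals}\left(K\norm{\nabla\phi}^2+\norm{q-\phi}^2\right)^{1/2}
=\norm{q}_Q.\qedhere
\]
\end{proof}

This is the whole proof of the continuous stability theorem of \cite{BKMT}. We turn to the preconditioner \eqref{eq:B}. Its upper block is, by definition, the Riesz map $\VV'\to\VV$. Its lower block sends the functional $(g,\cdot)$ to $g+\psi$, where $\psi\in H^1/\reals$ solves
\begin{equation}\label{eq:psi}
(K\nabla\psi,\nabla\phi)=(g,\phi)\qquad\forall\,\phi\in H^1/\reals .
\end{equation}
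The condition number of $\mathcal{BA}$ is $\norm{\mathcal{BA}}\norm{(\mathcal{BA})^{-1}}$, with operator norms taken on $\VV\times Q$.

\begin{corollary}[Robustness of the continuous preconditioner]\label{cor:cont}
For every constant $K>0$, the operator $\mathcal B$ is the Riesz map of $\VV\times Q$, and $\mathcal{BA}$ is invertible with condition number at most $(3+\sqrt5)/2$.
\end{corollary}

\begin{proof}
Let $P$ be the orthogonal projection of $H$ onto $G$. We have shown that $\norm{q}_Q=\norm{P[\mathbf 0,q]}_H$, so the inner product of $Q$ is $(q,r)_Q=(P[\mathbf 0,q],[\mathbf 0,r])_H$. In the splitting
\[
[\mathbf 0,g+\psi]=[-K^{1/2}\nabla\psi,g]+[K^{1/2}\nabla\psi,\psi],
\]
the last pair lies in $G^\perp$, and \eqref{eq:psi} says that the pair before it is orthogonal to $G^\perp$. Thus $P[\mathbf 0,g+\psi]=[-K^{1/2}\nabla\psi,g]$, and $(g+\psi,r)_Q=(g,r)$ for all $r\in Q$. So $\mathcal B$ is the Riesz map.

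A bound independent of $K$ now follows from Proposition \ref{prop:cont} and Brezzi's theorem, as in \cite{BKMT,MW}. We give a direct argument, which also yields the constant. Define $T:Q\to\VV$ and $M:\VV\to\VV$ by $(Tq,\vv)_\VV=b(\vv,q)$ and $(M\uu,\vv)_\VV=a(\uu,\vv)$. Then $\mathcal{BA}[\uu,p]=[M\uu+Tp,T^*\uu]$. By Proposition \ref{prop:cont}, $T$ is an isometry, so $\VV=\ZZ\oplus TQ$ orthogonally. The operator $M$ is a self-adjoint contraction, and it is the identity on $\ZZ$. It therefore maps $TQ$ into itself, and $MT=TN$ for a contraction $N$ on $Q$. Write $\uu=\zz+Tr$. In the isometric coordinates $[\zz,r,p]$,
\[
\mathcal{BA}:[\zz,r,p]\mapsto[\zz,Nr+p,r],\qquad
(\mathcal{BA})^{-1}:[\zz,r,p]\mapsto[\zz,p,r-Np].
\]
By the triangle inequality, the norm of either map is at most the spectral norm of $\left[\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right]$. This is $(1+\sqrt5)/2$, and its square is $(3+\sqrt5)/2$.
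\end{proof}

\section{Discrete stability and preconditioning}\label{sec:disc}
Let $\VV_h\subset\hdiv$ and $Q_h\subset L^2$ be nonzero finite-dimensional spaces with
\begin{equation}\label{eq:compat}
\div\VV_h=Q_h .
\end{equation}
As in \cite{BKMT}, the discrete gradient $\nabla_h:Q_h\to\VV_h$ and the discrete pressure norm are defined by
\begin{gather}
(\nabla_h\phi,\vv)+(\phi,\div\vv)=0\qquad\forall\,\vv\in\VV_h,\label{eq:gradh}\\
\norm{q}_{Q_h}^2=\inf_{\phi\in Q_h}\left(K\norm{\nabla_h\phi}^2+\norm{q-\phi}^2\right),\label{eq:normh}
\end{gather}
and $\VV_h$ carries the norm $\norm{\cdot}_\VV$ of \eqref{eq:norms}. By \eqref{eq:compat}, $\nabla_h$ is injective, so \eqref{eq:normh} is a norm. No quantitative form of this injectivity will be used.

The spaces of \cite{BKMT} consist of the RT fields of order $k\ge0$, or the BDM fields of order $k+1$, and the discontinuous polynomials of degree $k$ on a simplicial mesh of $\Omega$. Either the fields have zero normal trace and the pressures have zero mean, or neither constraint is imposed. In both cases \eqref{eq:compat} is standard \cite{BBF}, and we recall the reason. Clearly $\div\VV_h\subset Q_h$, and $\VV_h$ contains the RT fields of order $k$ that satisfy the boundary condition, if one is imposed. Let $q\in Q_h$ be orthogonal to $\div\VV_h$. On any element, take the RT field with zero facet moments whose interior moments are those of $\nabla q$. Testing with it gives $\nabla q=0$ on that element. Testing with the lowest order basis field of an interior facet shows that $q$ does not jump there. So $q$ is constant. It vanishes, either by the mean value constraint or by testing with the basis field of a boundary facet.

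\begin{proposition}[Discrete stability for every $K$ and $h$]\label{prop:disc}
Assume \eqref{eq:compat} and let $K>0$ be constant. Then the four Brezzi conditions hold on $\VV_h\times Q_h$, in the norms $\norm{\cdot}_\VV$ and $\norm{\cdot}_{Q_h}$, with constant one. In particular,
\[
\sup_{\vv\in\VV_h\setminus\{0\}}\frac{b(\vv,q)}{\norm{\vv}_\VV}=\norm{q}_{Q_h}\qquad\forall\,q\in Q_h .
\]
\end{proposition}

\begin{proof}
Since $\div\VV_h\subset Q_h$, the fields in the discrete kernel of $b$ are divergence free, and the claims about $a$ follow as before. Give $H_h=\VV_h\times Q_h$ the $L^2$ inner product. By \eqref{eq:gradh}, the subspace $G_h\subset H_h$ below has the stated complement in $H_h$:
\[
G_h=\left\{[K^{-1/2}\vv,\div\vv]:\vv\in\VV_h\right\},\qquad
G_h^\perp=\left\{[K^{1/2}\nabla_h\phi,\phi]:\phi\in Q_h\right\}.
\]
By \eqref{eq:dist} the supremum equals $\dist([\mathbf 0,q],G_h^\perp)$, which is $\norm{q}_{Q_h}$ by \eqref{eq:normh}.
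\end{proof}

Let $\mathcal A_h$ be given by \eqref{eq:A} on $\VV_h\times Q_h$. We identify $\VV_h$ and $Q_h$ with their duals through the $L^2$ inner product, and write $I_h$ for the identity on either space.

\begin{corollary}[Robustness of the discrete preconditioner]\label{cor:disc}
Assume \eqref{eq:compat}, let $K>0$ be constant, and set
\[
\mathcal B_h=\begin{bmatrix}(K^{-1}I_h-\nabla_h\div)^{-1}&0\\0&I_h^{-1}+(-K\div\nabla_h)^{-1}\end{bmatrix}.
\]
Then $\mathcal B_h$ is the Riesz map of $\VV_h\times Q_h$, and $\mathcal B_h\mathcal A_h$ is invertible with condition number at most $(3+\sqrt5)/2$.
\end{corollary}

\begin{proof}
By \eqref{eq:gradh}, $(-\nabla_h\div\uu,\vv)=(\div\uu,\div\vv)$ on $\VV_h$, so the upper block is the Riesz map of $\VV_h$. Likewise $\psi=(-K\div\nabla_h)^{-1}g$ solves $(K\nabla_h\psi,\nabla_h\phi)=(g,\phi)$ for all $\phi\in Q_h$. The proof of Corollary \ref{cor:cont} now applies word for word, with $\nabla_h$, $H_h$, $G_h$ and Proposition \ref{prop:disc} in place of $\nabla$, $H$, $G$ and Proposition \ref{prop:cont}.
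\end{proof}

The bound $(3+\sqrt5)/2\approx2.618$ agrees with the experiments in \cite[Table 1]{BKMT}, where the condition numbers obtained with the exact Schur complement level off at $2.6$. It is not a bound for the variant in which $-\div\nabla_h$ is replaced by an interior penalty operator.

\begin{remark}\label{rem:tensor}
Let $K$ be a bounded, symmetric, uniformly positive definite matrix field. Section \ref{sec:cont} holds with the same proofs, provided the norms \eqref{eq:norms} are written with $\norm{K^{-1/2}\vv}$ and $\norm{K^{1/2}\nabla\phi}$, and $K\Delta$ is read as $\div K\nabla$. So does Section \ref{sec:disc}, after the following changes. Take $H_h=\{K^{-1/2}\vv:\vv\in\VV_h\}\times Q_h$. Replace $K^{1/2}\nabla_h\phi$ by the unique $\yy$ in the first factor with $(\yy,K^{-1/2}\vv)+(\phi,\div\vv)=0$ for all $\vv\in\VV_h$. In $\mathcal B_h$, replace $K^{-1}I_h$ by the operator of the form $a$ on $\VV_h$, and $-K\div\nabla_h$ by the exact pressure Schur complement of $\mathcal A_h$, whose quadratic form is $\norm{\yy}^2$.
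\end{remark}

\section{Conclusion}\label{sec:concl}
The flux and pressure norms of \cite{BKMT} measure length in a subspace and distance to its orthogonal complement. For constant $K>0$, the uniform stability of the mixed Darcy problem therefore follows from the definition of the gradient and the projection theorem. This holds on a bounded connected Lipschitz domain with zero normal flux, and for every conforming discretization with $\div\VV_h=Q_h$. In the discrete case neither shape regularity nor a mesh-uniform inf-sup constant is needed, and the constants do not depend on the polynomial degree.

\begin{thebibliography}{99}

\bibitem{BKMT}
T.~B{\ae}rland, M.~Kuchta, K.-A.~Mardal, and T.~Thompson.
An observation on the uniform preconditioners for the mixed Darcy problem.
\emph{Numer. Methods Partial Differential Equations}, 36, 2020. arXiv:1812.00653.

\bibitem{BBF}
D.~Boffi, F.~Brezzi, and M.~Fortin.
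\emph{Mixed Finite Element Methods and Applications}. Springer, 2013.

\bibitem{BKMR}
W.~M.~Boon, M.~Kuchta, K.-A.~Mardal, and R.~Ruiz-Baier.
Robust preconditioners for perturbed saddle-point problems and conservative discretizations of Biot's equations utilizing total pressure.
\emph{SIAM J. Sci. Comput.}, 43, 2021. arXiv:2011.05236.

\bibitem{CSRR}
S.~Carrasco, S.~Z.~A.~Syed Mudzhar, S.~Rojas, and R.~Ruiz-Baier.
Parameter-robust residual minimisation methods for fully mixed poroelasticity.
arXiv:2612.27993, 2026.

\bibitem{CDG}
C.~Carstensen, L.~Demkowicz, and J.~Gopalakrishnan.
Breaking spaces and forms for the DPG method and applications including Maxwell equations.
\emph{Comput. Math. Appl.}, 72:494--522, 2016.

\bibitem{DHPR}
R.~Das, H.~Hutridurga, A.~K.~Pani, and R.~Ruiz-Baier.
Robust stability and preconditioning of Darcy--Forchheimer equations.
arXiv:2510.24527, 2025.

\bibitem{GG}
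G.~H.~Golub and C.~Greif.
On solving block-structured indefinite linear systems.
\emph{SIAM J. Sci. Comput.}, 24:2076--2092, 2003.

\bibitem{GGV}
G.~H.~Golub, C.~Greif, and J.~M.~Varah.
An algebraic analysis of a block diagonal preconditioner for saddle point systems.
\emph{SIAM J. Matrix Anal. Appl.}, 27:779--792, 2006.

\bibitem{MW}
K.-A.~Mardal and R.~Winther.
Preconditioning discretizations of systems of partial differential equations.
\emph{Numer. Linear Algebra Appl.}, 18:1--40, 2011.

\bibitem{MGW}
M.~F.~Murphy, G.~H.~Golub, and A.~J.~Wathen.
A note on preconditioning for indefinite linear systems.
\emph{SIAM J. Sci. Comput.}, 21:1969--1972, 2000.

\bibitem{vN}
J.~von Neumann.
\"Uber adjungierte Funktionaloperatoren.
\emph{Ann. of Math.}, 33:294--310, 1932.

\bibitem{PS}
W.~Prager and J.~L.~Synge.
Approximations in elasticity based on the concept of function space.
\emph{Quart. Appl. Math.}, 5:241--269, 1947.

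\end{thebibliography}
\end{document}
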